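\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\QQ}{\mathfrak{Q}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for Nonconvex Proximal Splitting\\ under Moreau-Yosida Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laude, Wu and Cremers introduced a multiblock primal-dual algorithm for nonconvex, nonsmooth problems with a Moreau-Yosida regularized term, and showed that its limit points are critical for a lifted problem. We prove this theorem from one chain of three inequalities and lower semicontinuity. The dual update only shrinks the constraint residual, and once this residual vanishes one can pass to the limit in the inequalities that define the primal updates. The proof needs no bound on the iterates, no estimate of the primal increments and no subdifferential calculus. It holds without coercivity and yields global quadratic minorants at each limit point. From these we also recover the optimality qualifications for the original model.
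\end{abstract}

\section{Introduction}
Let $f:\R^m\to\R\cup\{\infty\}$ and $g:\R^n\to\R\cup\{\infty\}$ be proper and lower semicontinuous (lsc), let $A\in\R^{m\times n}$, and let $\lambda>0$. We consider the problem
\begin{equation}\label{eq:reg}
\underset{u\in\R^n,\ v\in\R^m}{\text{minimize}}\quad e_\lambda f(v)+g(u)
\qquad\text{subject to}\quad Au=v,
\end{equation}
in which neither $f$ nor $g$ has to be convex or smooth.

\begin{definition}[Moreau envelope and proximal mapping]
We write $e_\lambda f(v)$ for the infimum of $z\mapsto f(z)+\frac1{2\lambda}\|z-v\|^2$, and $P_\lambda f(v)$ for its set of minimizers.
\end{definition}

Laude, Wu and Cremers \cite{LWC18} approach \eqref{eq:reg} by applying a three-block variant of the alternating direction method of multipliers (ADMM) to the lifted problem
\begin{equation}\label{eq:lifted}
\underset{u\in\R^n,\ z,w\in\R^m}{\text{minimize}}\quad f(z)+\frac1{2\lambda}\|w\|^2+g(u)
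\qquad\text{subject to}\quad Au-z-w=0.
\end{equation}
Their main result \cite[Theorem~1]{LWC18} says that every limit point of the iterates is critical for \eqref{eq:lifted}. Their other theorems give conditions under which it is also critical for \eqref{eq:reg}, a question they pursue further in \cite{LWC19}.

Their proof follows the pattern of Hong, Luo and Razaviyayn \cite{HLR16}; see \cite{LMZ18,WYZ19,YPC17} for related multiblock analyses. It has four stages. The decrease of a Lyapunov function is estimated in terms of the increments of the iterates. Lower boundedness and coercivity are used to bound this function and the iterates. The increments of all blocks are shown to vanish. Finally, one takes limits in the subdifferential inclusions of the subproblems. For discontinuous $f$ and $g$ the last stage also requires convergence of their values along the subsequence. This is left implicit in \cite{LWC18} and takes a further argument, as in \cite{BST14}.

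Two later developments are close to our approach. Themelis and Patrinos \cite{TP20} simplify the theory of two-block ADMM by means of the Douglas-Rachford envelope. Closer still, Sun and Sun \cite{SS21} treat a scaled dual update as a descent step on a potential, and relate the resulting method to block coordinate descent and to ADMM on a penalty relaxation. Their analysis of that method gives complexity bounds under boundedness assumptions. It uses a sufficient decrease in every block and bounds subgradients by increments.

We show that for the theorem of \cite{LWC18} it is enough to control the constraint residual. This paper makes the following contributions:
\begin{itemize}
\item In Section~\ref{sec:method} we write the algorithm as block descent on a function in which the multiplier occurs in a single square. The dual step divides the vector in that square by a constant.
\item In Section~\ref{sec:conv} we prove the main theorem. The first of the four stages above becomes a three-line lemma, the second and third disappear, and the fourth uses only lower semicontinuity. We need neither coercivity nor a lower bound on the objective, and the same proof covers the fully primal variant of the algorithm.
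\item In Section~\ref{sec:qual} we deduce the remaining theorems of \cite{LWC18}, one of them without its prox-regularity assumption. This section plays no role in the proof of the main theorem.
\end{itemize}

\section{The Primal-Dual Method as Block Descent}\label{sec:method}
\subsection{Derivation}
We first recall the scheme of \cite{LWC18}. The condition on $\sigma$ is strict there, while we allow equality.

\begin{algorithm}[multiblock primal-dual scheme]\label{alg:pd}
Fix $\rho,\sigma>0$ with $\rho\lambda>1$ and $\sigma\rho\|A\|^2\le1$, and iterate
\begin{align*}
u^{t+1}&\in P_\sigma g\big(u^t-\sigma A^\top(y^t+\rho(Au^t-z^t-\lambda y^t))\big),\\
z^{t+1}&\in P_{1/\rho}f\big(Au^{t+1}+(1/\rho-\lambda)y^t\big),\\
y^{t+1}&=\tfrac1{1+\rho\lambda}\big(y^t+\rho(Au^{t+1}-z^{t+1})\big).
\end{align*}
\end{algorithm}

Our results concern any sequence $x^t=(u^t,z^t,y^t)$ that obeys these rules. A proper function is finite at its proximal points, so after discarding the initial point we may assume that all $f(z^t)$ and $g(u^t)$ are finite.

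For $x=(u,z,y)$ define the residual $r(x):=Au-z-\lambda y$, and write $r^t:=r(x^t)$. With $c:=\rho-1/\lambda$, let
\begin{equation}\label{eq:lyap}
Q(u,z):=f(z)+g(u)+\frac1{2\lambda}\|Au-z\|^2,
\qquad
\QQ(x):=Q(u,z)+\frac c2\|r(x)\|^2 .
\end{equation}
Substituting $Au-z=\lambda y+r(x)$ gives
\begin{equation}\label{eq:al}
\QQ(x)=f(z)+g(u)+\frac\lambda2\|y\|^2+\langle y,r(x)\rangle+\frac\rho2\|r(x)\|^2 .
\end{equation}
Thus $\QQ$ is the augmented Lagrangian of \eqref{eq:lifted} at $w=\lambda y$, which is the Lyapunov function of \cite{LWC18}. The form \eqref{eq:lyap} appears in the appendix of that paper, where it serves only to bound $\QQ$ from below.

The matrix $M:=\frac1\sigma I-\rho A^\top A$ is positive semidefinite. Put $\|h\|_M^2:=\langle h,Mh\rangle$. By \eqref{eq:al},
\begin{equation}\label{eq:model}
\begin{aligned}
\QQ(u,z^t,y^t)+\tfrac12\|u-u^t\|_M^2
={}&\QQ(x^t)+g(u)-g(u^t)\\
&+\langle A^\top(y^t+\rho r^t),u-u^t\rangle+\tfrac1{2\sigma}\|u-u^t\|^2 .
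\end{aligned}
\end{equation}
Completing the square in $u$ in \eqref{eq:model} and in $z$ in \eqref{eq:al} returns Algorithm~\ref{alg:pd} to the ADMM form from which it was derived:
\begin{align}
u^{t+1}&\in\textstyle\argmin_u\ \QQ(u,z^t,y^t)+\frac12\|u-u^t\|_M^2,\label{eq:U}\\
z^{t+1}&\in\textstyle\argmin_z\ \QQ(u^{t+1},z,y^t),\label{eq:Z}\\
y^{t+1}&=y^t+\rho r^{t+1}.\label{eq:Y}
\end{align}

\subsection{The Primal Method as a Boundary Case}
When $\rho\lambda=1$, the multiplier cancels from both primal updates. What remains is the second algorithm of \cite{LWC18}.

\begin{algorithm}[proximal penalty method]\label{alg:primal}
Fix $\sigma>0$ with $\sigma\|A\|^2\le\lambda$, and iterate
\[
u^{t+1}\in P_\sigma g\big(u^t-\tfrac\sigma\lambda A^\top(Au^t-z^t)\big),
\qquad
z^{t+1}\in P_\lambda f(Au^{t+1}).
\]
\end{algorithm}

For this algorithm we set $\rho:=1/\lambda$ and $y^t:=(Au^t-z^t)/\lambda$. Then $c=0$, $r^t=0$ and $\QQ=Q$, and \eqref{eq:model}--\eqref{eq:Z} still hold.

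\section{Convergence Analysis}\label{sec:conv}
We combine two ideas. The first is to view the dual step as a descent step, for which we credit \cite{SS21}: in the variable $\mu=(1-\rho\lambda)y$, the function $\QQ$ and the update \eqref{eq:Y} have the form of the potential and the scaled dual descent step of that paper. The second is to compare the iterates with a fixed test point, as in the analyses of block descent by Grippo and Sciandrone \cite{GS00} and by Razaviyayn, Hong and Luo \cite{RHL13}. The following lemma is the only estimate we need.

\begin{lem}\label{lem:descent}
For either algorithm, every $t$ and every $u\in\R^n$,
\[
\QQ(x^{t+1})+c\|r^{t+1}\|^2\le\QQ(u,z^t,y^t)+\tfrac12\|u-u^t\|_M^2 .
\]
\end{lem}
\begin{proof}
We have
\begin{equation}\label{eq:chain}
\begin{aligned}
\QQ(x^{t+1})+c\|r^{t+1}\|^2
&\le\QQ(u^{t+1},z^{t+1},y^t)\\
&\le\QQ(u^{t+1},z^t,y^t)
\le\QQ(u,z^t,y^t)+\tfrac12\|u-u^t\|_M^2 .
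\end{aligned}
\end{equation}
The first inequality is trivial for Algorithm~\ref{alg:primal}. For Algorithm~\ref{alg:pd} it follows from \eqref{eq:lyap}, because \eqref{eq:Y} gives $r(u^{t+1},z^{t+1},y^t)=(1+\rho\lambda)r^{t+1}$, and $1+\rho\lambda\ge2$. The second is \eqref{eq:Z}, and the third follows from \eqref{eq:U} and $M\succeq0$.
\end{proof}

Criticality is expressed in terms of the subgradients of \cite[Definition~8.3]{RW98}.

\begin{definition}[subgradients]\label{def:sub}
Suppose $f(\bar z)$ is finite. The set $\hat\partial f(\bar z)$ of regular subgradients consists of all $y$ with $f(z)\ge f(\bar z)+\langle y,z-\bar z\rangle+o(\|z-\bar z\|)$. The set $\partial f(\bar z)\supset\hat\partial f(\bar z)$ consists of all limits of vectors $y^k\in\hat\partial f(z^k)$ with $z^k\to\bar z$ and $f(z^k)\to f(\bar z)$.
\end{definition}

We now prove the main theorem. At an iterate close to the limit point, we use the $u$-step that follows it and the $z$-step that precedes it. In this way the neighboring primal iterates never enter.

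\begin{thm}\label{thm:main}
Let $x^*=(u^*,z^*,y^*)$ be a limit point of a sequence generated by Algorithm~\ref{alg:pd} or~\ref{alg:primal}. Then $f(z^*)$ and $g(u^*)$ are finite, and
\begin{align}
Au^*&=z^*+\lambda y^*,\label{eq:feas}\\
g(u)&\ge g(u^*)-\langle A^\top y^*,u-u^*\rangle-\tfrac1{2\sigma}\|u-u^*\|^2&&\text{for all }u\in\R^n,\label{eq:G}\\
f(z)&\ge f(z^*)+\langle y^*,z-z^*\rangle-\tfrac\rho2\|z-z^*\|^2&&\text{for all }z\in\R^m.\label{eq:F}
\end{align}
In particular, $x^*$ together with $w^*:=\lambda y^*$ is a critical point of \eqref{eq:lifted}:
\[
0\in\partial f(z^*)-y^*,\qquad 0\in\partial g(u^*)+A^\top y^*,\qquad Au^*-z^*-w^*=0 .
\]
\end{thm}
\begin{proof}
Fix a subsequence along which $x^t\to x^*$. Lemma~\ref{lem:descent} with $u=u^t$ gives
\[
\delta_t:=\QQ(x^t)-\QQ(x^{t+1})\ge c\|r^{t+1}\|^2\ge0 .
\]
So $\QQ(x^t)$ is nonincreasing, and since $\QQ$ is lsc its limit is at least $\QQ(x^*)>-\infty$. Hence $\QQ(x^*)$ is finite and $\delta_t\to0$. It follows that $r^t\to0$, because either $c>0$ or $r^t\equiv0$. This proves \eqref{eq:feas}.

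For any fixed $u$, Lemma~\ref{lem:descent} and \eqref{eq:model} give
\[
g(u^t)\le g(u)+\langle A^\top(y^t+\rho r^t),u-u^t\rangle+\tfrac1{2\sigma}\|u-u^t\|^2+\delta_t .
\]
As $g$ is lsc, taking the lower limit along the subsequence yields \eqref{eq:G}.

For any fixed $z$, the definition of $z^t$ gives
\[
f(z^t)+\tfrac\rho2\|z^t-s^t\|^2\le f(z)+\tfrac\rho2\|z-s^t\|^2,
\qquad s^t:=Au^t+(1/\rho-\lambda)y^{t-1}.
\]
In Algorithm~\ref{alg:pd} we have $y^{t-1}=y^t-\rho r^t$, and in Algorithm~\ref{alg:primal} the coefficient of $y^{t-1}$ is zero. In both cases \eqref{eq:feas} shows that $s^t\to z^*+y^*/\rho$ along the subsequence. As $f$ is lsc, we obtain
\begin{equation}\label{eq:fix}
z^*\in P_{1/\rho}f(z^*+y^*/\rho),
\end{equation}
which is \eqref{eq:F} after expanding the square.

By Definition~\ref{def:sub}, \eqref{eq:G} and \eqref{eq:F} imply $-A^\top y^*\in\hat\partial g(u^*)$ and $y^*\in\hat\partial f(z^*)$.
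\end{proof}

The only role left for coercivity is to guarantee that a limit point exists. For completeness we record this together with the other conclusions of \cite[Lemma~2]{LWC18}. None of our theorems uses the following lemma, which is proved in the appendix.

\begin{lem}\label{lem:bounded}
If $Q$ is coercive, then the iterates of either algorithm are bounded and $r^t\to0$. If also $\sigma\rho\|A\|^2<1$, then $u^{t+1}-u^t\to0$, and for Algorithm~\ref{alg:pd} even $x^{t+1}-x^t\to0$.
\end{lem}

\begin{remark}
The condition $\rho\lambda>1$ in Algorithm~\ref{alg:pd} cannot be relaxed. Take $m=n=1$ and $A=1$, and let $g$ and $f$ be the indicator functions of $\{0\}$ and $\{-1,1\}$. For $0<\rho\lambda\le1$ the sequence
\[
u^t=0,\qquad z^t=(-1)^t,\qquad y^t=-\frac{\rho}{2+\rho\lambda}\,z^t
\]
obeys the three update rules. Its residual satisfies $|r^t|=2/(2+\rho\lambda)$, so \eqref{eq:feas} fails at both limit points. The pairs $(u^t,z^t)$ also form a run of Algorithm~\ref{alg:primal}, with its own multiplier $-z^t/\lambda$. Theorem~\ref{thm:main} applies to that run although its increments do not vanish.
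\end{remark}

\section{Optimality Qualifications}\label{sec:qual}
Throughout this section $x^*$ is a limit point as in Theorem~\ref{thm:main}, and $v^*:=z^*+\lambda y^*$. We already know that $Au^*=v^*$ and $0\in\partial g(u^*)+A^\top y^*$. Hence $(u^*,v^*,y^*)$ is a critical point of \eqref{eq:reg} as soon as
\begin{equation}\label{eq:goal}
y^*\in\partial e_\lambda f(v^*).
\end{equation}
Theorems~\ref{thm:small}--\ref{thm:auto} below contain the theorems of \cite{LWC18} with the same numbers. All three rest on \eqref{eq:F}.

\subsection{Small Regularization Parameters}
In \cite[Theorem~2]{LWC18}, $f$ is assumed to be prox-bounded and prox-regular at $z^*$ for $y^*$, and $\lambda$ to lie below a threshold that depends on $f$, $z^*$ and $y^*$. We keep only the last assumption. Let $\kappa\in[0,\rho]$ be the least nonnegative number that can replace $\rho$ in \eqref{eq:F}. It depends only on $f$, $z^*$ and $y^*$.

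\begin{thm}\label{thm:small}
If $\lambda\kappa<1$, then $e_\lambda f$ is differentiable at $v^*$ with $\nabla e_\lambda f(v^*)=y^*$. In particular, $(u^*,v^*,y^*)$ is a critical point of \eqref{eq:reg}.
\end{thm}
\begin{proof}
Put $C:=f(z^*)+\frac\lambda2\|y^*\|^2$. For $z=z^*+d$ and $v=v^*+h$, the definition of $\kappa$ gives
\[
f(z)+\tfrac1{2\lambda}\|z-v\|^2\ge C+\langle y^*,h\rangle+\tfrac1{2\lambda}\|d-h\|^2-\tfrac\kappa2\|d\|^2,
\]
with equality at $d=0$. The right-hand side is smallest at $d=h/(1-\lambda\kappa)$. Therefore
\[
-\frac{\kappa}{2(1-\lambda\kappa)}\|h\|^2\le e_\lambda f(v^*+h)-C-\langle y^*,h\rangle\le\frac1{2\lambda}\|h\|^2 .\qedhere
\]
\end{proof}

\begin{remark}
As noted in \cite{LWC18}, changing $\lambda$ may change the limit point. The inequality $\lambda\kappa<1$ is thus a qualification of the limit point and cannot in general be arranged in advance.
\end{remark}

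\subsection{Piecewise Convex Functions}
Now let $f=\min_{i\in\mathcal I}f_i$, where $\mathcal I$ is finite and each $f_i$ is proper, lsc and convex. Then $\varphi:=e_\lambda f$ is the minimum of the functions $\varphi_i:=e_\lambda f_i$. We use two standard facts about such $f_i$. Their regular subgradients are their subgradients in the sense of convex analysis \cite[Proposition~8.12]{RW98}. Moreover, $P_\lambda f_i$ is single-valued and $\varphi_i$ is continuously differentiable, with
\begin{equation}\label{eq:grad}
\nabla\varphi_i(v)=\tfrac1\lambda\big(v-P_\lambda f_i(v)\big);
\end{equation}
see \cite[Theorem~2.26]{RW98}.

\begin{definition}[active sets and normals]
Let $\Act_f(z):=\{i:f_i(z)=f(z)\}$ and $\Act_\varphi(v):=\{i:\varphi_i(v)=\varphi(v)\}$, and let $\U_v:=\{(\nabla\varphi_i(v),-1):i\in\Act_\varphi(v)\}$.
\end{definition}

The qualification condition of \cite{LWC18} is
\begin{equation}\label{eq:qc}
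\Act_f(z^*)\subset\Act_\varphi(v^*).
\end{equation}
We need one inclusion from \cite[Lemma~4]{LWC18}. We prove it with the separating direction used there, allowing distinct active pieces to share a gradient.

\begin{lem}\label{lem:min}
If $\U_v$ is linearly independent and $i\in\Act_\varphi(v)$, then $\nabla\varphi_i(v)\in\partial\varphi(v)$.
\end{lem}
\begin{proof}
Some $(d,\beta)\in\R^m\times\R$ has inner product $-1$ with $(\nabla\varphi_i(v),-1)$ and $0$ with the other elements of $\U_v$. Thus $\langle\nabla\varphi_j(v)-\nabla\varphi_i(v),d\rangle=1$ whenever $j\in\Act_\varphi(v)$ and $\nabla\varphi_j(v)\ne\nabla\varphi_i(v)$.

Every nonempty open set contains a point near which $\Act_\varphi$ is constant: take a point of the set with the fewest active indices, and note that inactive indices stay inactive nearby. Choose such points $v^k=v+d^k/k$ with $d^k\to d$. Along a subsequence, one index $j$ is active at every $v^k$, and hence at $v$. Since $\varphi=\varphi_j$ near $v^k$, we get $\nabla\varphi_j(v)\in\partial\varphi(v)$. Finally,
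\[
\langle\nabla\varphi_j(v)-\nabla\varphi_i(v),d\rangle=\lim_k\,k\big(\varphi_j(v^k)-\varphi_i(v^k)\big)\le0,
\]
which forces $\nabla\varphi_j(v)=\nabla\varphi_i(v)$.
\end{proof}

Because Theorem~\ref{thm:main} supplies a regular subgradient of $f$, no description of $\partial f$ in terms of the pieces is required.

\begin{thm}\label{thm:piecewise}
If $\U_{v^*}$ is linearly independent and \eqref{eq:qc} holds, then $(u^*,v^*,y^*)$ is a critical point of \eqref{eq:reg}.
\end{thm}
\begin{proof}
Take $i\in\Act_f(z^*)$. Since $f_i\ge f$ with equality at $z^*$, inequality \eqref{eq:F} also holds for $f_i$. So $y^*=(v^*-z^*)/\lambda$ is a subgradient of the convex function $f_i$ at $z^*$, that is, $z^*=P_\lambda f_i(v^*)$. By \eqref{eq:grad}, $y^*=\nabla\varphi_i(v^*)$. Now \eqref{eq:qc} and Lemma~\ref{lem:min} give \eqref{eq:goal}.
\end{proof}

\begin{thm}\label{thm:auto}
Let $(u^*,z^*)$ be a limit point of Algorithm~\ref{alg:primal}, and put $v^*:=Au^*$ and $y^*:=(v^*-z^*)/\lambda$. Then \eqref{eq:qc} holds. If $\U_{v^*}$ is linearly independent, then $(u^*,v^*,y^*)$ is a critical point of \eqref{eq:reg}.
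\end{thm}
\begin{proof}
The triple $(u^*,z^*,y^*)$ is a limit point of $x^t$, and \eqref{eq:fix} with $\rho=1/\lambda$ reads $z^*\in P_\lambda f(v^*)$. For $i\in\Act_f(z^*)$ it follows that
\[
\varphi(v^*)\le\varphi_i(v^*)\le f_i(z^*)+\tfrac1{2\lambda}\|z^*-v^*\|^2=\varphi(v^*).
\]
This proves \eqref{eq:qc}, and Theorem~\ref{thm:piecewise} gives the rest.
\end{proof}

\section{Conclusion}
The convergence theorem of \cite{LWC18} follows from a single comparison inequality with a free test point. Testing at the current iterate gives feasibility in the limit. Testing at an arbitrary point gives optimality in $u$, and optimality in $z$ is inherited from the preceding proximal step. The resulting global minorants are stronger than criticality, and they lead directly to the optimality qualifications for the regularized problem.

\appendix
\section{Proof of Lemma~\ref{lem:bounded}}
\begin{proof}
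Being proper, lsc and coercive, $Q$ is bounded below and has bounded sublevel sets. By Lemma~\ref{lem:descent}, $Q(u^t,z^t)+\frac c2\|r^t\|^2$ is nonincreasing. Since $c>0$ or $r^t\equiv0$, the sequences $u^t$, $z^t$ and $r^t$ are bounded, and so is $y^t=(Au^t-z^t-r^t)/\lambda$. A limit point therefore exists, and the first paragraph of the proof of Theorem~\ref{thm:main} gives $\delta_t\to0$ and $r^t\to0$.

By \eqref{eq:U} and the first two inequalities in \eqref{eq:chain},
\[
\tfrac12\|u^{t+1}-u^t\|_M^2\le\QQ(x^t)-\QQ(u^{t+1},z^t,y^t)\le\delta_t .
\]
If $\sigma\rho\|A\|^2<1$, then $M$ is positive definite, so $u^{t+1}-u^t\to0$. For Algorithm~\ref{alg:pd} we also have $y^{t+1}-y^t=\rho r^{t+1}\to0$, and then $z^t=Au^t-\lambda y^t-r^t$ gives $z^{t+1}-z^t\to0$.
\end{proof}

\end{document}
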